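\documentclass[pre,aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Edge of Chaos of Infinitely Wide\\ Gated Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent networks are commonly initialized at the edge of chaos. For LSTMs and GRUs, Fioratti, Marcaccioli and Casola proposed to place this edge at the gain $g_c$ where the zero fixed point loses linear stability, and supported the proposal by simulations. We study it rigorously for autonomous networks with Gaussian weights, state-dependent gates, no candidate bias and i.i.d.\ initial states, sending the width to infinity before the time. Under an independence and a moment condition on the gate biases, we prove that activity bounded away from zero forces a strictly positive Lyapunov exponent, and that this happens at every $g>g_c$. For independent centered Gaussian gate biases of any common variance, zero included, activity and perturbations die out at every $g<g_c$, so the criterion is exact. For these biases the Lyapunov exponent just above the transition is of order $g-g_c$, whereas it is quadratic in the classical ungated model. The criterion is not universal: with an output or reset bias $-B$, chaos is present at gains of order $B$, while $g_c$ is of order $e^B$.
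\end{abstract}

\maketitle

\section{Introduction}

A randomly initialized recurrent network is often most useful near the boundary between ordered and chaotic dynamics, the ``edge of chaos'' (EOC)~\cite{Bertschinger}. In the mean-field theory of Sompolinsky, Crisanti and Sommers~\cite{SCS,CS}, and in its discrete-time version~\cite{Molgedey}, this boundary is easy to find. Chaos begins when the zero fixed point becomes unstable, and the Lyapunov exponent then grows quadratically with the distance from the transition. Recent work extends the mean-field description of these ungated networks to the whole Lyapunov spectrum~\cite{Clark,WangDai}.

Long Short-Term Memory networks (LSTMs)~\cite{LSTM} and Gated Recurrent Units (GRUs)~\cite{GRU} are harder to analyze. Each neuron filters its past through random, time-dependent gates, so its state is not Gaussian even at infinite width. Early treatments resampled the weights at every step~\cite{Chen,Gilboa}. For fixed weights, Can, Krishnamurthy and Schwab computed Jacobian spectra and fixed-point statistics~\cite{Can}. In a continuous-time model, the same authors reduced the Lyapunov exponent of a stationary state to an eigenvalue problem~\cite{Krishnamurthy}. That problem closes when the update gate is insensitive to the state, and the general case was explored numerically. Both works also found chaos coexisting with a stable origin when the reset or output gate has a large gain of its own.

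Fioratti, Marcaccioli and Casola~\cite{FMC} considered LSTMs and GRUs in which all matrices share one gain $g$. From the spectral theory of Ref.~\cite{Ahmadian} they obtained a closed formula for the gain $g_c$ at which the origin becomes unstable. In their simulations with zero and Gaussian biases, chaos sets in at $g_c$. They left the correspondence unproved. A linearization cannot establish it, since above $g_c$ the network might settle on another stable state, and below $g_c$ it might stay active far from the origin.

Here we answer this question in the infinite-width limit, for the full nonlinear dynamics without input or candidate bias. The assumptions on the biases and the initial state are listed in Section~\ref{sec:model}. We prove four results.
\begin{enumerate}
\item Persistent activity is always chaotic, and activity persists at every $g>g_c$ (Theorem~\ref{thm:main}).
\item For zero and centered Gaussian biases the network is ordered at every $g<g_c$. The formula of Ref.~\cite{FMC} is thus the exact EOC (Theorem~\ref{thm:gauss}).
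\item For the same biases the Lyapunov exponent is of order $g-g_c$ just above the transition (Theorem~\ref{thm:crit}).
\item With a negative output or reset bias, the formula can overestimate the EOC by an arbitrarily large factor (Theorem~\ref{thm:fail}).
\end{enumerate}
The existence of the limit at fixed time is known~\cite{Yang}. Our contribution is the analysis of its long-time behavior, for which we assume neither stationarity nor a Gaussian hidden state.

Sections~\ref{sec:model} and~\ref{sec:eoc} define the networks and their phases. Section~\ref{sec:theory} proves the general theorem, Section~\ref{sec:app} treats specific initializations, and Section~\ref{sec:disc} lists what remains open. The appendices contain the longer estimates.

\section{The Model}
\label{sec:model}

Both architectures update a state $h_t\in\mathbb R^N$ by
\begin{equation}
\begin{gathered}
h_{t+1}=f_t\,h_t+i_t\tanh y_t,\qquad u_t=o_t\,\Psi(h_t),\\
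f_t=\sigma(x^f_t+b_f),\qquad i_t=\sigma(x^i_t+b_i),\qquad o_t=\sigma(x^o_{t-d}+b_o).
\end{gathered}
\label{eq:model}
\end{equation}
All operations are coordinatewise and $\sigma(x)=1/(1+e^{-x})$. The recurrent fields are
\begin{equation}
y_t=g\,Uu_t,\qquad x^a_t=g\,U^aw_t,\qquad a\in\{f,i,o\},
\label{eq:fields}
\end{equation}
with $g>0$. The matrices have i.i.d.\ $\mathcal N(0,1/N)$ entries and do not change in time. They are independent, apart from the constraint in Table~\ref{tab:models}. The gates follow the standard timing, as in Ref.~\cite{Can}.

\begin{table}[h]
\begin{tabular}{lcccl}
\hline
Model & $\Psi$ & $w_t$ & $d$ & Constraint\\
\hline
LSTM & $\tanh$ & $u_t$ & $1$ & initial gate $o_0=1$\\
GRU & $\mathrm{Id}$ & $h_t$ & $0$ & $U^i=-U^f$, $b_i=-b_f$, so that $i_t=1-f_t$\\
\hline
\end{tabular}
\caption{The two architectures. In the LSTM, $h_t$ is the cell state. In the GRU, $i_t$ is the update gate and $o_t$ the reset gate.}
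\label{tab:models}
\end{table}

We write $\av{\cdot}$ for expectation and assume the following throughout.
\begin{itemize}
\item The triples $(b_f,b_i,b_o)$ are i.i.d.\ across neurons, $b_o$ is independent of $(b_f,b_i)$, and $\av{e^{pb_f}}<\infty$ for all $p>0$.
\item The entries of $h_0$ are i.i.d., lie in $[-1,1]$, and are not almost surely zero. The choice $h_0=\mathbf 1$ of Ref.~\cite{FMC} is allowed.
\item These laws do not depend on $N$, and the weights, the biases and $h_0$ are independent.
\end{itemize}
In both models $|u_t|\le1$ and $|w_t|\le1$ coordinatewise. With $M=\sigma(b_f)$, $L=\sigma(b_i)$ and $R=\sigma(b_o)$, the criterion of Ref.~\cite{FMC} becomes, as $N\to\infty$,
\begin{equation}
g_c=\Bigl\langle\frac{L^2R^2}{(1-M)^2}\Bigr\rangle^{-1/2}.
\label{eq:gc}
\end{equation}
We set $\gamma=(g/g_c)^2$.

\section{Finding the EOC}
\label{sec:eoc}

As in the Benettin algorithm~\cite{Benettin}, we follow a random tangent vector. Let $\dot h_0$ be an independent standard Gaussian vector, and let a dot denote the derivative with respect to $h_0$ in this direction. The activity and the sensitivity are
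\[
q_t=\lim_{N\to\infty}\frac{|u_t|^2}{N},\qquad
\Lambda_t=\lim_{N\to\infty}\frac{|\dot h_t|^2+|\dot u_t|^2}{N},
\]
and the lower and upper Lyapunov exponents are
\[
\lambda_-=\liminf_{t\to\infty}\frac{\log\Lambda_t}{2t},\qquad
\lambda_+=\limsup_{t\to\infty}\frac{\log\Lambda_t}{2t}.
\]
We call the network \emph{chaotic} if $\inf_tq_t>0$ and $\lambda_->0$. We call it \emph{ordered} if $q_t\to0$ and $\Lambda_t\to0$. We do not ask for $\lambda_+<0$, because with unbounded $b_f$ some neurons forget arbitrarily slowly. The EOC is the infimum of the chaotic gains.

The limits in $N$ exist almost surely by Theorem~5.4 of Ref.~\cite{Yang}. That theorem covers any fixed sequence of operations applied to vectors with i.i.d.\ Gaussian coordinates, each operation being a polynomially bounded coordinatewise map or a multiplication by one of several independent Gaussian matrices. The matrices may be reused. It states that empirical averages of polynomially bounded functions converge almost surely to averages in a scalar model. In that model the products $Ux$, $Ux'$ are jointly Gaussian and centered, with covariance $\av{xx'}$. Products with different matrices are independent of each other and of the initial vectors.

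The theorem applies here. The biases and $h_0$ can be written as measurable functions of Gaussian variables. At fixed $t$ the states are bounded, and their tangents are linear in the dotted Gaussian variables with bounded coefficients.

From now on all variables refer to the resulting \emph{single-neuron process}. It obeys~\eqref{eq:model}, where $y$ and $x^a$ are centered Gaussian processes with covariances $g^2\av{u_tu_{t'}}$ and $g^2\av{w_tw_{t'}}$. The dotted fields are described in the same way, with $\dot u$ and $\dot w$. All these processes are independent of each other and of the biases, $h_0$ and $\dot h_0$, except that $(x^i,\dot x^i)=-(x^f,\dot x^f)$ in the GRU. For dotted and undotted fields of the same matrix, independence follows by induction from linearity in the dotted variables. In particular, the gate $o$ is independent of $(h,\dot h)$.

Put $\Pi_{s,t}=\prod_{r=s}^{t-1}f_r$ and $f'_t=f_t(1-f_t)$, and similarly for the other gates. Then
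\begin{align}
h_t&=\Pi_{0,t}h_0+\sum_{s<t}\Pi_{s+1,t}\,i_s\tanh y_s,\label{eq:h}\\
\dot h_t&=\Pi_{0,t}\dot h_0+\sum_{s<t}\Pi_{s+1,t}\bigl(i_s\sech^2(y_s)\,\dot y_s+f'_sh_s\,\dot x^f_s+i'_s\tanh(y_s)\,\dot x^i_s\bigr),\label{eq:hdot}\\
\dot u_t&=o_t\Psi'(h_t)\,\dot h_t+o'_t\Psi(h_t)\,\dot x^o_{t-d}.\label{eq:udot}
\end{align}
We study the matrices $C(t,t')=\av{u_tu_{t'}}$ and $\Delta(t,t')=\av{\dot u_t\dot u_{t'}}$. Note that $q_t=C(t,t)$.

\section{Theory}
\label{sec:theory}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold for the LSTM and the GRU.
\begin{enumerate}
\item[(a)] At any gain, $\inf_tq_t>0$ implies $\lambda_->0$.
\item[(b)] If $g>g_c$, the network is chaotic.
\item[(c)] If $g<g_c$, the network is either ordered or chaotic.
\end{enumerate}
\end{theorem}

The idea behind (a) is that a perturbation passing through the candidate field $y$ is amplified at least as much as the activity itself. When the activity persists, this channel is therefore at least marginal. The output gate adds a second channel, which turns marginal growth into exponential growth.

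Two orders on matrices are needed. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $X\le Y$ if the inequality holds entry by entry. The letters $c,K$ denote positive constants, and $\kappa=(\kappa_j)$ denotes a positive sequence that decays faster than every power. They may change from line to line. They never depend on time, and they are uniform for $g$ in compact subsets of $(0,\infty)$. Finally, $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{The activity}

The fields $y_t$ and $x^a_t$ have variance at most $g^2$. Hence $\tau_r=1+e^{x^f_r+b_f}$ has bounded moments of every order. Since $f_r\le e^{-1/\tau_r}$, H\"older's inequality gives $\av{\Pi_{s,t}^p}\le\max_r\av{e^{-p(t-s)/\tau_r}}$. For each fixed $p$, this and~\eqref{eq:h} yield
\begin{equation}
\|\Pi_{s,t}\|_p\le\kappa_{t-s},\qquad
\|h_t\|_p\le\kappa_t+\sum_{s<t}\kappa_{t-s}\sqrt{q_s}.
\label{eq:memory}
\end{equation}
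Thus $q_t\to0$ exactly when the order parameter $\av{h_t^2}$ of Ref.~\cite{FMC} tends to zero.

The fields and $h_t$ are tight, uniformly in time. Any product of a fixed number of factors $o_t$, $i_t$, $\sech^2y_t$, $\Psi'(h_t)$ and, for $t\ge1$, $o'_t$ therefore has average at least $c$. In particular~\eqref{eq:udot} gives $\|\dot w_t\|_2\le K\|\dot u_t\|_2$, and then~\eqref{eq:hdot} gives
\begin{equation}
\|\dot h_t\|_2\le\kappa_t+\sum_{s<t}\kappa_{t-s}\|\dot u_s\|_2.
\label{eq:memorydot}
\end{equation}

The response to the candidate field is the random matrix
\[
A_{ts}=g\,\frac{\partial u_t}{\partial y_s}=g\,o_t\Psi'(h_t)\,\Pi_{s+1,t}\,i_s\sech^2y_s\qquad(0\le s<t),
\]
with all other entries zero. It is nonnegative, and $\|A_{ts}\|_2\le\kappa_{t-s}$. Let $A^\theta$ be the same matrix evaluated on $\theta y+\sqrt{1-\theta^2}\,\tilde y$, where $\tilde y$ is an independent copy of $y$. Define
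\[
\cL Y=\av{AYA^\top},\qquad \cM Y=\int_0^1\av{AY(A^\theta)^\top}\,d\theta.
\]
Both maps preserve $\le$, and $\cL$ also preserves $\preceq$.

\begin{lemma}\label{lem:C}
There is a matrix $\Sigma$ with $0<\Sigma(t,t')\le\kappa_t\kappa_{t'}$ such that
\begin{equation}
C=\Sigma+\cM C,\qquad C\preceq\Sigma+\cL C.
\label{eq:C}
\end{equation}
Consequently all entries of $C$ are positive, and $q_{t+1}\ge c\,q_t$.
\end{lemma}

\begin{proof}
Let $m_t$ be the average of $u_t$ over $y$ alone, and put $\Sigma(t,t')=\av{m_tm_{t'}}$. Given the gates, the sum in~\eqref{eq:h} has a symmetric law. Since $\Psi$ is odd, strictly increasing and $1$-Lipschitz, $m_t$ has the sign of $h_0$ and $|m_t|\le\Pi_{0,t}$. This gives the bounds on $\Sigma$.

For smooth functions $\phi_1,\phi_2$ with bounded gradients of a centered Gaussian vector $y$ with covariance $Q$, one has~\cite{Houdre}
\[
\operatorname{Cov}(\phi_1,\phi_2)=\int_0^1\bigl\langle\nabla\phi_1(y)^\top Q\,\nabla\phi_2\bigl(\theta y+\sqrt{1-\theta^2}\,\tilde y\bigr)\bigr\rangle d\theta,
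\]
and the Poincar\'e inequality $\operatorname{Var}\phi_1\le\av{\nabla\phi_1^\top Q\nabla\phi_1}$. Apply them with $Q=g^2C$, conditionally on everything but $y$. The identity applied to $u_t,u_{t'}$ and the inequality applied to linear combinations of the $u_t$ give~\eqref{eq:C}. Positivity follows by induction. Keeping only the term $C(t,t)$ in $(\cM C)(t+1,t+1)$ gives the last claim.
\end{proof}

\subsection{Activity implies chaos}

The forget and input gates contribute entries of unknown sign to $\Delta$. We first remove them using the order $\preceq$. What remains is positive entry by entry.

\begin{lemma}\label{lem:D}
There is a symmetric matrix $D\preceq\Delta$ with positive entries such that
\begin{equation}
D\ge\cL D+V,\qquad V(t,t')=c\,C(t,t')\,D(t-1,t'-1),
\label{eq:D}
\end{equation}
where entries with a negative index are zero.
\end{lemma}

\begin{proof}
Put $\psi_t=\Psi(h_t)$, $\hat\Delta(t,t')=\av{\dot\psi_t\dot\psi_{t'}}$, $\hat A_{ts}=A_{ts}/o_t$ and $\alpha_t=\Psi'(h_t)\Pi_{0,t}>0$. By~\eqref{eq:hdot}, \eqref{eq:udot} and independence,
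\begin{equation}
\begin{aligned}
\hat\Delta&=\av{\alpha\alpha^\top}+\av{\hat A\Delta\hat A^\top}+\Gamma,\\
\Delta(t,t')&=\av{o_to_{t'}}\hat\Delta(t,t')+g^2\av{o'_to'_{t'}}\av{\psi_t\psi_{t'}}\,\Delta^w(t,t').
\end{aligned}
\label{eq:system}
\end{equation}
Here $\Gamma\succeq0$ is the covariance of the terms in $\dot x^f$ and $\dot x^i$. The entry $\Delta^w(t,t')$ equals $\Delta(t-1,t'-1)$ for the LSTM and $\hat\Delta(t,t')$ for the GRU.

Regard~\eqref{eq:system} as a linear system for $(\hat\Delta,\Delta)$ with source $\av{\alpha\alpha^\top}+\Gamma$. It is triangular in time, so on any bounded time range it is solved by finitely many iterations. Let $(\hat D,D)$ be the solution with source $\av{\alpha\alpha^\top}$. By the Schur product theorem each operation in the system preserves $\preceq$, so $D\preceq\Delta$.

All coefficients are also nonnegative, because $\av{\psi_t\psi_{t'}}=C(t,t')/\av{o_to_{t'}}\ge C(t,t')>0$. Hence $\hat D$ and $D$ have positive entries. In the equation for $D$, the first term is at least $(\cL D)(t,t')$, since $o$ is independent of $\hat A$. The second term is at least $V(t,t')$. For the GRU this uses $\hat D(t,t')\ge\av{\hat A_{t,t-1}\hat A_{t',t'-1}}D(t-1,t'-1)$.
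\end{proof}

The next argument borrows the slowly varying cutoff used to localize Schr\"odinger operators~\cite{Cycon}. Its conclusion is analogous to the fact that any attractive potential binds in one dimension~\cite{Simon}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $n\ge2$ and $t\ge2n$, and work with matrices indexed by $\{0,\dots,t\}$. Let $\cL^*Y=\av{A^\top YA}$, let $e_t$ be the last coordinate vector, and put
\[
X=\sum_{k\ge0}(\cL^*)^k(e_te_t^\top).
\]
The sum is finite, $X\succeq0$ and $X\ge0$. For every symmetric $Y$,
\begin{equation}
Y(t,t)=\Tr X(Y-\cL Y).
\label{eq:green}
\end{equation}

For $1\le\ell\le n$, let $\chi$ be the diagonal matrix with entries $\chi_s=(1-(t-s)/\ell)_+$. Take $Y=\chi C\chi$ in~\eqref{eq:green}, and use~\eqref{eq:C} together with $X\succeq0$. This gives $q_t\le\Tr XE$, where
\[
E(s,s')=\chi_s\chi_{s'}\Sigma(s,s')+\sum_{r<s,\ r'<s'}\av{A_{sr}A_{s'r'}}\,C(r,r')\,(\chi_s\chi_{s'}-\chi_r\chi_{r'}).
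\]
Since $\chi_s$ is nondecreasing, $E(s,s')$ vanishes unless $s,s'>t-\ell$. In that range $\Sigma(s,s')\le K/\ell$, because $t-\ell\ge\ell$. Moreover $C\le1$, and the last bracket lies between $0$ and $(s-r+s'-r')/\ell$. Hence $E(s,s')\le K/\ell$.

Write $a_j=X(t-j,t-j)^{1/2}$. Then $0\le X(t-j,t-j')\le a_ja_{j'}$, so
\[
q_t\le\frac K\ell\Bigl(\sum_{j=0}^{\ell-1}a_j\Bigr)^2.
\]
Divide by $\ell$ and sum over $\ell\le n$. Hardy's inequality, $\sum_{\ell\le n}(\ell^{-1}\sum_{j<\ell}a_j)^2\le4\sum_{j<n}a_j^2$, yields
\begin{equation}
\sum_{j<n}X(t-j,t-j)\ge c\,q_t\log n.
\label{eq:log}
\end{equation}

Now take $Y=D$ in~\eqref{eq:green}, and use~\eqref{eq:D} together with $X\ge0$. Keeping only the diagonal terms, we find
\[
D(t,t)\ge\sum_{j<n}X(t-j,t-j)\,V(t-j,t-j)\ge c\,\bigl(\inf_sq_s\bigr)^2\log n\,\min_{t-n\le s<t}D(s,s).
\]
The constant does not depend on $n$. Choose $n$ so that the prefactor is at least $2$. Since every $D(s,s)$ is positive, induction shows that $D(t,t)$ is at least a constant times $2^{t/n}$. As $\Lambda_t\ge\Delta(t,t)\ge D(t,t)$, we obtain $\lambda_-\ge(\log2)/(2n)$.
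\end{proof}

\subsection{The role of $g_c$}

Write $(\cL Y)(t,t')=\sum_{j,j'\ge1}\cL_{t,t'}(j,j')\,Y(t-j,t'-j')$, and similarly for $\cM$. These weights are nonnegative, at most $\kappa_j\kappa_{j'}$, and zero if $j>t$ or $j'>t'$. When the activity is weak they are close to $\gamma\nu$, where
\[
\nu(j,j')=g_c^2\,\av{L^2R^2M^{j+j'-2}}>0,\qquad j,j'\ge1.
\]
Equation~\eqref{eq:gc} says precisely that $\nu$ has total mass one.

Put $n_\eta=\lceil\eta^{-1/2}\rceil$. We call a time $t\ge n_\eta$ \emph{$\eta$-quiet} if $q_s\le\eta$ for $t-n_\eta\le s<t$. The following estimate is proved in Appendix~\ref{app:quiet}.

\begin{lemma}\label{lem:quiet}
There is a sequence $\kappa$ such that, for all small $\eta$ and all $\eta$-quiet times $t,t'$,
\begin{equation}
|\cL_{t,t'}(j,j')-\gamma\nu(j,j')|+|\cM_{t,t'}(j,j')-\gamma\nu(j,j')|\le\eta\,\kappa_j\kappa_{j'}.
\label{eq:quiet}
\end{equation}
At such times, each of the sequences $\xi_s=\|u_s\|_2$ and $\xi_s=\|\dot u_s\|_2$ satisfies
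\begin{equation}
\xi_t^2\le\kappa_t+\sum_{1\le j,j'\le t}\bigl[\gamma\nu(j,j')+\eta\,\kappa_j\kappa_{j'}\bigr]\xi_{t-j}\,\xi_{t-j'}.
\label{eq:upper}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $1<\gamma'<\gamma$. Choose $J$ so that the restriction $\nu_J$ of $\gamma'\nu$ to $\{1,\dots,J\}^2$ has mass $\varrho>1$. By~\eqref{eq:quiet} we may fix $\eta$ so that $\cM_{t,t'}\ge\nu_J$ at $\eta$-quiet times.

The kernel $\nu_J$ has the form $\av{pp^\top}$ for a random vector $p$. So does its $k$th convolution power, with $p$ replaced by the convolution of $k$ independent copies. That vector has at most $kJ$ nonzero entries, so the Cauchy--Schwarz inequality gives $\sum_j\nu_J^{*k}(j,j)\ge\varrho^k/(kJ)$. Fix $k$ so that this is at least one.

Let $t\ge kJ+n_\eta$. If all times in $[t-kJ,t]$ are $\eta$-quiet, iterate $C\ge\cM C$ and discard the off-diagonal entries:
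\[
q_t\ge\sum_j\nu_J^{*k}(j,j)\,q_{t-j}\ge\min_{s<t}q_s.
\]
Otherwise $q_s>\eta$ for some $s\in[t-kJ-n_\eta,t)$, and Lemma~\ref{lem:C} gives $q_t\ge c^{kJ+n_\eta}\eta$. By induction $\inf_tq_t>0$, and part (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By (a) we may assume $\inf_tq_t=0$. Fix $\eta$ so that the kernel in~\eqref{eq:upper} has total mass $\varrho<1$, and let $0<\delta\le\eta$. Choose $n\ge n_\eta$ so that $\sup_{t\ge n}\kappa_t$ plus the mass of the kernel outside $\{1,\dots,n\}^2$ is at most $(1-\varrho)\delta$.

Since $q_{t+1}\ge cq_t>0$ and $\inf_tq_t=0$, there are $n$ consecutive times at which $q\le\delta$. By~\eqref{eq:upper} and $q\le1$, the same bound holds at the next time, and hence at all later times. As $\delta$ was arbitrary, $q_t\to0$.

Inequality~\eqref{eq:upper} now holds for $\xi_t=\|\dot u_t\|_2$ at all large $t$. It shows first that $\xi_t$ is bounded, and then that $\limsup\xi_t^2\le\varrho\limsup\xi_t^2$. Thus $\xi_t\to0$, and~\eqref{eq:memorydot} gives $\Lambda_t\to0$.
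\end{proof}

\section{Application to bias initializations}
\label{sec:app}

Theorem~\ref{thm:main} shows that the EOC is at most $g_c$. Equality depends on whether the gates can sustain a finite activity below $g_c$.

\subsection{Zero and Gaussian biases}

\begin{theorem}\label{thm:gauss}
Let $s_b\ge0$. For the LSTM, let $b_f,b_i,b_o$ be independent $\mathcal N(0,s_b^2)$ variables. For the GRU, let $b_o\sim\mathcal N(0,s_b^2)$, and let $b_f$ have any law allowed in Section~\ref{sec:model}. Then the network is ordered for every $g<g_c$ and chaotic for every $g>g_c$. At $g=g_c$, $q_t\to0$.
\end{theorem}

In particular, the EOC of both zero-bias networks is exactly $2$.

\begin{proof}
By Theorem~\ref{thm:main} it suffices to show that
\begin{equation}
\limsup_{t\to\infty}q_t\le K(\gamma-1)_+
\label{eq:qupper}
\end{equation}
for $\gamma\le1$. For later use we also prove it for $\gamma$ slightly above one. Put $a=s_b^2$ and $\varphi(x)=\tanh^2\sqrt x$. With $Z$ standard normal, define the increasing functions
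\[
T(v)=\av{\varphi(vZ^2)},\qquad
F(v)=\av{\sigma(\sqrt vZ)^2},\qquad
H(v)=\av{(1-\sigma(\sqrt vZ))^{-2}}=1+2e^{v/2}+e^{2v}.
\]
Appendix~\ref{app:scalar} shows that $\varphi$ is concave and that, for $v>0$,
\begin{equation}
\frac{v}{T(v)}\ge1+v+\frac{v}{1+\sqrt{1+2v}},\qquad
F(a)\ge\frac14,\qquad
\frac{F(a+v)}{F(a)}\le1+\frac{v}{4+v}.
\label{eq:elementary}
\end{equation}

\emph{GRU.} Here $g^2=\gamma/F(a)\le4\gamma$. Let $p_t=\av{h_t^2}$ and $p=\limsup p_t\le1$. By~\eqref{eq:elementary},
\[
g^2q_t=g^2F(a+g^2p_t)\,p_t\le\gamma p_t+\gamma^2p_t^2.
\]
Equation~\eqref{eq:h} is a convex combination whose weights are independent of $y$. Jensen's inequality and~\eqref{eq:memory} give $p\le T(v)\le v$, with $v=\gamma p+\gamma^2p^2$. Suppose $p>0$ and $\gamma\le1.1$. Then $v\le4$, and
\[
\gamma+\gamma^2p=\frac vp\ge\frac v{T(v)}\ge1+\frac54\,p.
\]
Hence $p\le25(\gamma-1)$. Since $q_t\le p_t$, this proves~\eqref{eq:qupper}.

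\emph{LSTM.} Here $g^2=\gamma/(F(a)^2H(a))$, and all four fields at time $t$ have variance $g^2q_t$. Let $v=\limsup g^2q_t$ and $v'>v$. For large $s$ we have $\av{i_s^2\tanh^2y_s}\le F(a+v')T(v')$, and these variables are independent of the forget gates.

Keep the last $J$ terms of~\eqref{eq:h}. By~\eqref{eq:memory} the remainder is small in $L^2$ for large $J$, uniformly in $t\ge J$. Minkowski's inequality, applied conditionally on the forget gates, bounds the mean square of the terms kept by
\[
F(a+v')\,T(v')\sum_{j,j'=0}^{J-1}\av{\Pi_{t-j,t}\,\Pi_{t-j',t}}.
\]
The function $\sigma(x)^n+\sigma(-x)^n$ is nondecreasing in $|x|$, so $\av{\sigma(\sqrt rZ)^n}$ is nondecreasing in $r$. By H\"older's inequality each summand is therefore at most $\av{\sigma(\sqrt{a+v'}Z)^{j+j'}}$, and the sum is at most $H(a+v')$.

Let $t\to\infty$, then $J\to\infty$ and $v'\to v$. We obtain $\limsup\av{h_t^2}\le F(a+v)H(a+v)T(v)$. Since $q_t=\av{o_t^2}\av{\varphi(h_t^2)}$, Jensen's inequality gives
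\begin{equation}
v\le\gamma\,\frac{F(a+v)}{F(a)^2H(a)}\,\varphi\bigl(F(a+v)H(a+v)T(v)\bigr).
\label{eq:scalar}
\end{equation}
Appendix~\ref{app:scalar} shows that a solution $v>0$ of~\eqref{eq:scalar} requires $\gamma\ge1+c\min(v,1)$. This proves~\eqref{eq:qupper}.
\end{proof}

\subsection{Critical behavior}

\begin{theorem}\label{thm:crit}
Fix one of the initializations of Theorem~\ref{thm:gauss}. There are $c,K>0$ such that, for all sufficiently small $g-g_c>0$,
\begin{gather*}
c\,(g-g_c)\le\liminf_{t\to\infty}q_t\le\limsup_{t\to\infty}q_t\le K(g-g_c),\\
c\,(g-g_c)\le\lambda_-\le\lambda_+\le K(g-g_c).
\end{gather*}
\end{theorem}

The proof, in Appendix~\ref{app:crit}, repeats the argument for Theorem~\ref{thm:main}(a) on blocks of about $(g-g_c)^{-1/2}$ consecutive times.

In the ungated $\tanh$ network the activity is also of order $g-g_c$, but the Lyapunov exponent is of order $(g-g_c)^2$~\cite{SCS,CS}. There the leading nonlinearity is cubic. A gate multiplies two fields and so supplies a quadratic nonlinearity, which produces the term $V$ in~\eqref{eq:D}. Changes of the critical exponents were found in mean-field theory for asymmetric activation functions~\cite{Kadmon}, and formal expansions near the transition of gated models appear in Refs.~\cite{Can,Krishnamurthy}.

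\subsection{Chrono initialization and negative output bias}

The chrono initialization of the LSTM~\cite{Tallec} takes a bounded $b_f$, sets $b_i=-b_f$, and leaves $b_o$ free. As in the GRU, $L=1-M$, so that $g_c=\av{\sigma(b_o)^2}^{-1/2}$~\cite{FMC}. For $b_o=0$, Theorem~\ref{thm:main} gives chaos at every $g>2$, whatever the range of time scales. For $b_o=-B$ the formula gives $g_c=1+e^B$, but chaos begins much earlier when $B$ is large.

\begin{theorem}\label{thm:fail}
For either architecture, fix the laws of $(b_f,b_i)$ and $h_0$, and let $b_o=-B$ with $B\ge1$. There is $K_0$, independent of $B$, such that the network is chaotic for all $g\ge K_0B$. Since $g_c$ is a fixed multiple of $1+e^B$, the ratio of the EOC to $g_c$ is $O(Be^{-B})$.
\end{theorem}

The mechanism is the one identified in Refs.~\cite{Can,Krishnamurthy} for large gate gains: the activity opens gates that are closed at the origin.

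\begin{proof}
Let $p=\mathbb P(Z\ge1)$ and let $\iota>0$ be a median of $\sigma(b_i)$. Then $\mathbb P(i_t\ge\iota)\ge1/4$. Put
\[
\delta=\min\Bigl\{\av{\tanh^2h_0},\ \frac p8\tanh^2(\iota\tanh1)\Bigr\},\qquad K_0=\frac2{\sqrt{p\delta}}.
\]
We show by induction that $\av{\Psi(h_t)^2}\ge\delta$ and $\av{o_t^2}\ge p/4$. These bounds give $q_t\ge p\delta/4$, so Theorem~\ref{thm:main}(a) applies.

The bound on $o_t$ holds whenever its field has variance at least $B^2$, since then $\mathbb P(o_t\ge1/2)\ge p$. This settles $t=0$ for the GRU, and $o_0=1$ for the LSTM.

Suppose both bounds hold at time $t$. Then $y_t$ has variance at least $B^2\ge1$. Condition on everything but $y$, and assume $h_0\ge0$; the other case is symmetric. The events $\{h_t\ge0\}$ and $\{y_t\ge1\}$ are increasing in $y$ and have probabilities at least $1/2$ and $p$. By Lemma~\ref{lem:C}, $y$ has nonnegative covariances. Increasing events of such a Gaussian vector are positively correlated~\cite{Pitt}, so both events occur with probability at least $p/2$. When they do, $h_{t+1}\ge i_t\tanh1$. Hence $\av{\Psi(h_{t+1})^2}\ge\delta$.

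The field of $o_{t+1}$ has variance $g^2q_t$ in the LSTM and $g^2\av{h_{t+1}^2}$ in the GRU. Both are at least $B^2$, which completes the induction.
\end{proof}

\section{Discussion and Limitations}
\label{sec:disc}

For the infinitely wide networks considered here, the random-matrix criterion of Ref.~\cite{FMC} is always an upper bound on the EOC. It is exact for the zero and Gaussian biases on which it was tested, and it can be far too large when the output gate is nearly closed. At every gain other than $g_c$, the network is either ordered or chaotic.

Our statements take $N\to\infty$ before $t\to\infty$ and concern initial states independent of the weights. They do not describe a finite network at infinite time, and they do not make the origin a global attractor at finite width. We have not shown that $\lambda_-=\lambda_+$, nor identified the constants in Theorem~\ref{thm:crit}. For the chrono LSTM with $b_o=0$, we have not determined which alternative of Theorem~\ref{thm:main}(c) holds below $g=2$.

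The absence of input and of candidate bias is essential to the proof. Either one prevents the source $\Sigma$ in~\eqref{eq:C} from decaying, so that the activity no longer has to sustain itself. Locating the EOC of a driven gated network requires a further argument.

\appendix

\section{Weak activity}
\label{app:quiet}

We prove Lemma~\ref{lem:quiet}. Write $n=n_\eta$. If $j>n/2$, then $1\le4\eta j^2$, and the factor $j^2$ can be absorbed into $\kappa_j$. Since all kernels involved are bounded by $\kappa_j\kappa_{j'}$, it suffices to prove~\eqref{eq:quiet} for $j,j'\le n/2$.

For $t-n/2\le s\le t$, quietness and~\eqref{eq:memory} give $\|h_s\|_p\le K(\sqrt\eta+1/n)\le K\sqrt\eta$. The fields at these times therefore have variance at most $K\eta$. The same holds near $t'$.

Since $0\le1-\sech^2x\le x^2$, H\"older's inequality shows that replacing the factors $\Psi'$ and $\sech^2$ by one changes either weight by at most $\eta\kappa_j\kappa_{j'}$. Both weights then become $g^2\av{G(1)}$. Here $G(\vartheta)$ is a product of $j+j'+2$ gates whose fields $x$ have been multiplied by $\vartheta$.

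We have $g^2\av{G(0)}=\gamma\nu(j,j')$. Also $\av{G'(0)}=0$, because the fields are centered and independent of the biases. The first two derivatives of $\log\sigma$ are bounded by one, so
\[
|G''(\vartheta)|\le2\,G(\vartheta)\Bigl(\sum|x|\Bigr)^2,
\]
where the sum runs over the $j+j'+2$ fields. The bound on $\Pi$ in~\eqref{eq:memory} holds uniformly for $\vartheta\in[0,1]$. Hence $\av{|G''(\vartheta)|}\le\eta\kappa_j\kappa_{j'}$, and Taylor's formula proves~\eqref{eq:quiet}.

For $\xi_s=\|u_s\|_2$, inequality~\eqref{eq:upper} follows from $C=\Sigma+\cM C$ and $C(s,s')\le\xi_s\xi_{s'}$. For $\xi_s=\|\dot u_s\|_2$, the system~\eqref{eq:system} gives
\[
\xi_t^2\le\kappa_t+(\cL\Delta)(t,t)+\Gamma(t,t)+K\eta\,\xi_{t-d}^2.
\]
The second term is bounded by~\eqref{eq:quiet} and $|\Delta(s,s')|\le\xi_s\xi_{s'}$. By~\eqref{eq:hdot},
\[
\Gamma(t,t)^{1/2}\le K\sum_{j=1}^t\bigl\|\Pi_{t-j+1,t}\,(|h_{t-j}|+|y_{t-j}|)\bigr\|_2\,\xi_{t-j}\le\sqrt\eta\sum_{j=1}^t\kappa_j\,\xi_{t-j},
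\]
where lags $j>n/2$ are treated as above. If $d=1$, the term $K\eta\,\xi_{t-d}^2$ already has the required form. If $d=0$, move it to the left and divide by $1-K\eta$. \qed

\section{The scalar inequalities}
\label{app:scalar}

\subsection*{Elementary bounds}

The derivative $\varphi'(x)=\sech^2(\sqrt x)\tanh(\sqrt x)/\sqrt x$ is decreasing, so $\varphi$ and $T$ are concave. From $\cosh x\le e^{x^2/2}$ we get $\varphi(x)\le1-e^{-x}$. Hence $T(v)\le1-(1+2v)^{-1/2}$, which rearranges to the first bound in~\eqref{eq:elementary}.

Since $\sigma(x)=\frac12(1+\tanh\frac x2)$, we have $F(a)=\frac14(1+T(a/4))\ge\frac14$. Concavity gives $F(a+v)-F(a)\le\frac14T(v/4)\le\frac14\,v/(4+v)$. This proves the rest of~\eqref{eq:elementary}.

Comparing Taylor coefficients gives $\sinh^2x\le x^2/(1-x^2/3)$ for $x^2<3$. Thus $1/\sinh^2x\ge1/x^2-1/3$ for all $x\ne0$, and
\begin{equation}
\frac1{\varphi(x)}\ge\frac1x+\frac23.
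\label{eq:coth}
\end{equation}

We also need
\begin{equation}
\frac{2\sinh v}v\le\Bigl(\frac12-\frac1{4+v}\Bigr)e^v+\frac75+\frac{49}{50}\,e^{-v},\qquad 0<v\le\frac54.
\label{eq:sinh}
\end{equation}
The first term on the right is at least $e^v/4+v/16$. Using $e^v\ge ev$ and $e^{-v}\ge(2-v)/e$, the right side is at least $2.12+0.38\,v$. The left side is convex. It lies below this line at $v=0$, where it equals $2$, and at $v=5/4$, where it is less than $2.57$. This proves~\eqref{eq:sinh}.

\subsection*{Solutions of inequality~\eqref{eq:scalar}}

Let $v>0$ satisfy~\eqref{eq:scalar}, and abbreviate
\[
H=H(a)\ge4,\qquad P=F(a)H\ge\frac H4,\qquad \rho=1+\frac v{4+v},\qquad \omega=\frac{H(a+v)}H.
\]
By~\eqref{eq:elementary}, $Pv\le\gamma\rho\,\varphi(P\rho\,\omega\,T(v))$. If $v\ge5/4$, then $\varphi\le1$ gives $\gamma\ge v/\rho\ge105/104$, as required.

Now let $v\le5/4$. Then $v/T(v)\ge1+\frac43v$, and so
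\[
\frac v{\rho\,T(v)}\ge1+\frac{13+4v}{12+6v}\,v\ge1+\frac{12}{13}\,v.
\]
Together with~\eqref{eq:coth}, this gives
\begin{equation}
\gamma\rho\ge\frac{v}{\rho\,\omega\,T(v)}+\frac23Pv\ge\frac{1+\frac{12}{13}v}\omega+\frac{Hv}6.
\label{eq:almost}
\end{equation}

Put $\beta=H/6-1/(4+v)\ge5/12$, so that $\rho-Hv/6=1-\beta v$. Write $\omega=\theta_0+\theta_1e^{v/2}+\theta_2e^{2v}$. The weights sum to one and satisfy
\[
\theta_0=\frac1H,\qquad \theta_1=\frac{2e^{a/2}}H\le\frac12,\qquad \theta_2\le1-\frac3H.
\]
We bound their contributions to $[\omega(1-\beta v)-1]/v$ in turn.

The first is $-\beta/H\le-5/48$. The function $e^{v/2}(1-\frac5{12}v)$ is concave and hence at most $1+v/12$, so the second is at most $1/24$. For the third, multiply~\eqref{eq:sinh} by $e^v$ and then maximize a quadratic in $e^v$:
\[
\frac{e^{2v}(1-\beta v)-1}v\le\frac{49}{50}+\frac75\,e^v-\frac{H-3}6\,e^{2v}\le\frac{49}{50}\,\frac H{H-3}.
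\]
So the third contribution is at most $49/50$. Since $\frac{49}{50}+\frac1{24}-\frac5{48}<\frac{12}{13}-\frac1{200}$, we conclude that
\[
\omega\Bigl(\rho-\frac{Hv}6\Bigr)\le1+\frac{12}{13}\,v-\frac v{200}.
\]
By~\eqref{eq:almost}, $\gamma\ge1+v/(200\rho\,\omega)$. As $\rho\le2$ and $\omega\le e^{5/2}$, this gives $\gamma\ge1+cv$. \qed

\section{The critical scaling}
\label{app:crit}

We prove Theorem~\ref{thm:crit}. Let $\epsilon=\gamma-1>0$ be small. Constants do not depend on $\epsilon$.

A statement holds at \emph{late} times if it holds beyond a threshold, which may depend on $\epsilon$ and on the constants chosen below. The weights of $\cL$, $\cM$ and $\nu$ are bounded by $\kappa_j\kappa_{j'}$. So a fixed number of iterations started near time $t$ gives vanishing weight to times before $t/2$ as $t\to\infty$. The contribution of $\Sigma$ vanishes in the same limit. We absorb both errors without further comment.

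By~\eqref{eq:qupper}, $C\le K\epsilon$ at late times. By~\eqref{eq:quiet}, the late weights of $\cL$ and $\cM$ lie between the kernels
\[
\nu^\pm(j,j')=\bigl(\nu(j,j')\pm\epsilon\,\kappa_j\kappa_{j'}\bigr)_+.
\]
By~\eqref{eq:upper}, $\Delta(t,t)\le\kappa_t+(1+K\epsilon)\max_{s<t}\Delta(s,s)$ at late times. With~\eqref{eq:memorydot} this gives $\lambda_+\le K\epsilon$. It remains to prove the two lower bounds.

Any nonnegative symmetric kernel within $\epsilon\kappa_j\kappa_{j'}$ of $\nu$ has mass $1+O(\epsilon)$. After normalization it is the step law of a random walk $S_k$ in $\mathbb Z^2$. The mean step is $(\mu,\mu)$, with $\mu=\mu_0+O(\epsilon)$, and the third moments are bounded. The covariance is uniformly nondegenerate, because $\nu>0$. By the multivariate Berry--Esseen theorem~\cite{Bentkus}, the probability that $S_k$ lies in a given convex set differs from its Gaussian value by at most $K/\sqrt k$. Below, $z$ denotes a pair of times, and distances are in the maximum norm.

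\subsection*{Step 1: the covariance varies slowly}

At late times $|C-\nu*C|\le K\epsilon^2$. Hence $|C-\nu^{*k}*C|\le Kk\epsilon^2$ at late times, for each fixed $k$.

The law $\nu$ dominates a multiple of the uniform law on $\{1,2\}^2$. Except with probability $Ke^{-ck}$, a sum of $k$ steps therefore contains at least $ck$ such uniform steps. Their sum is a pair of independent shifted binomials. It follows that a unit shift changes $\nu^{*k}$ by at most $K/\sqrt k$ in $\ell^1$.

Let $0<\delta\le1$, $W=\lfloor\delta/\sqrt\epsilon\rfloor$ and $k=\lceil\delta/\epsilon\rceil$. For small $\epsilon$ and late $z,z'$ at distance at most $4W$,
\begin{equation}
|C(z)-C(z')|\le Kk\epsilon^2+\frac{K\epsilon W}{\sqrt k}\le K\sqrt\delta\,\epsilon.
\label{eq:osc}
\end{equation}
With $\kappa$ as in~\eqref{eq:quiet}, fix $c_0>0$ so that $\tilde\nu=(\gamma\nu-c_0\epsilon\,\kappa_j\kappa_{j'})_+$ has mass at least $1+\epsilon/2$. Then fix $\delta$ so that the right side of~\eqref{eq:osc} is at most $c_0\epsilon/2$.

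\subsection*{Step 2: a lower bound near the diagonal}

Let $\mathcal B=\{(s,s'):|s-s'|\le W\}$. We claim that
\begin{equation}
C(z)\ge c\,\epsilon\qquad\text{for all late }z\in\mathcal B.
\label{eq:band}
\end{equation}
Take a late $z\in\mathcal B$ with larger coordinate $t$. Put $k=\lceil\ell/\epsilon\rceil$, where $\ell\ge1$ is fixed below.

Suppose first that $q\le c_0\epsilon$ on $[t-3\mu_0k,t]$. For the walk built from $\tilde\nu$, consider the event that $z-S_k\in\mathcal B$ and $|S_k|\le2\mu_0k$. By Berry--Esseen its probability is at least $c/\sqrt\ell$ for small $\epsilon$. On this event every time visited is $c_0\epsilon$-quiet, so the weights of $\cM$ dominate $\tilde\nu$. The mass of $\tilde\nu^{*k}$ is at least $e^{\ell/3}$. Fix $\ell$ so that $c\,e^{\ell/3}/\sqrt\ell\ge2$. Iterating $C\ge\cM C$ gives
\[
C(z)\ge2\min\{C(z'):z'\in\mathcal B,\ t-3\mu_0k\le\max z'<t\}.
\]

Suppose instead that $q_s>c_0\epsilon$ for some $s\in[t-3\mu_0k,t]$. By~\eqref{eq:osc}, $C\ge c_0\epsilon/2$ within distance $4W$ of $(s,s)$. Run the walk built from $\nu^-$ for $k'=\lfloor(t-s)/\mu\rfloor\le4k$ steps. The mean of $z-S_{k'}$ is within $2W$ of $(s,s)$. The walk ends within $2W$ of its mean with probability at least $c$. This follows from Chebyshev's inequality if $k'/W^2$ is below a small constant, and from Berry--Esseen otherwise. The mass of $(\nu^-)^{*k'}$ is also at least $c$. Hence $C(z)\ge c\epsilon$.

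So $C(z)$ is at least the smaller of $c\epsilon$ and twice the minimum of $C$ over a preceding window of the band. All entries of $C$ are positive, so~\eqref{eq:band} follows by induction. In particular $\liminf q_t\ge c\epsilon$.

\subsection*{Step 3: growth of the perturbation}

We now use $\ell$ for a new large parameter, on which the constants $c,c_1,K,K_1$ below do not depend. A \emph{block vector} is a probability vector supported on at most $W$ consecutive times. Let $\pi$ be a block vector whose support ends at a late time $t$. For $1/\epsilon\le k\le\ell/\epsilon$, put
\[
X_k=(\cL^*)^k(\pi\pi^\top)=\av{p_kp_k^\top}.
\]
Here $p_k\ge0$ is obtained by applying $k$ independent copies of $A^\top$ to $\pi$.

By~\eqref{eq:band}, $\pi^\top C\pi\ge c\epsilon$. Iterating the second relation in~\eqref{eq:C} gives $\Tr X_kC\ge c\epsilon$. Since $C\le K\epsilon$ at late times, the late entries of $X_k$ sum to at least some $c_1>0$.

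These entries are bounded by $e^{Kk\epsilon}$ times the law of $z-S_k$, where $z$ has law $\pi\otimes\pi$ and the walk is built from $\nu^+$. Let $I_k$ be the interval of radius $(K_1+1)k\sqrt\epsilon$ around $t-\mu k$. Since $W\le k\sqrt\epsilon$, the late entries outside $I_k\times I_k$ sum to at most
\[
e^{Kk\epsilon}\bigl(4e^{-cK_1^2k\epsilon}+K/\sqrt k\bigr).
\]
This is below $c_1/2$ if $K_1$ is large and $\epsilon$ is small in terms of $\ell$.

Cut $I_k$ into at most $Kk\epsilon$ intervals $J$, each containing at most $W$ times. Write $p_k(J)=\sum_{s\in J}p_k(s)$. The Cauchy--Schwarz inequality gives
\[
\sum_J\av{p_k(J)^2}\ge\frac{\av{p_k(I_k)^2}}{Kk\epsilon}\ge\frac c{k\epsilon}.
\]

Let $m$ be the minimum of $\pi'^\top D\pi'$ over block vectors $\pi'$ supported in $[t-K\ell/\epsilon,t-1]$. The restriction of $p_k$ to $J$, shifted back by one step, is $p_k(J)$ times such a vector. Iterating~\eqref{eq:D} gives $D\ge\sum_k\cL^kV$. Keep only the entries in the squares $J\times J$, where~\eqref{eq:band} applies. Then
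\[
\pi^\top D\pi\ge\sum_k\av{p_k^\top Vp_k}\ge c\,\epsilon\,m\sum_k\sum_J\av{p_k(J)^2}\ge c\,m\sum_{1/\epsilon\le k\le\ell/\epsilon}\frac1k.
\]
Fix $\ell$ so large that the right side is at least $2m$.

The entries of $D$ are positive, so $m>0$. The minimum over block vectors therefore at least doubles every $\lceil K\ell/\epsilon\rceil$ steps. Taking $\pi=e_t$ and using $\Lambda_t\ge D(t,t)$ shows that $\lambda_-$ is at least a constant times $\epsilon$. Since $\epsilon$ is comparable to $g-g_c$, the theorem follows. \qed

\end{document}
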